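# Kernel estimation for time series: the fastest possible rates under predictive dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much serial dependence can accelerate kernel density estimation. The processes are stationary and causal, with a bounded conditional density and an integrated $\mathcal L^2$ predictive dependence measure of order $O(k^{-\beta})$, $1/2<\beta<1$. Consider a fixed second-order kernel, deterministic bandwidths, and the root mean integrated squared error on an interval near which the density is positive and $\mathcal C^2$, and on which it is not affine. If $\beta\ge 9/10$, no such process improves on the iid rate $n^{-2/5}$. If $\beta<9/10$, the fastest rate for a sufficiently smooth kernel with bounded support is exactly $n^{-8(1-\beta)/(11-10\beta)}$. With deterministic time weights and a band-limited kernel it becomes exactly $(n^{-1}\log^2 n)^{4(1-\beta)}$. The lower bounds hold for every individual process. One process, constructed for the given marginal density, attains both rates. We also treat $\mathcal L^p$ dependence measures, higher-order kernels and non-smooth kernels.

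*Keywords:* Kernel estimation; Predictive dependence measure; Long-range dependence; Lower bound; Martingale; Self-correcting process

## 1. Introduction

In nonparametric time series analysis, dependence is usually treated as a cost. Weak dependence preserves the rates known for independent observations, while long memory can destroy them; see [3,4,10,18].

Wu, Huang and Huang [17] gave a general theory of this cost for causal processes

$$X_t=\Phi(\mathcal F_t),\qquad \mathcal F_t=(\ldots,\varepsilon_{t-1},\varepsilon_t),\tag{1}$$

with iid innovations $\varepsilon_t$. Their conditions use the predictive dependence measures of Wu [16]. Suppose that the one-step conditional density is bounded and that the $\mathcal L^2$ measure is $O(k^{-\beta})$, $1/2<\beta<1$. For a second-order kernel with bandwidth $b$, their Corollaries 1 and 2 bound the error of the density estimator by

$$O\{b^2+(nb)^{-1/2}+n^{1/2-\beta}\}.\tag{2}$$

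Thus the iid rate $n^{-2/5}$ is guaranteed when $\beta\ge9/10$.

Familiar examples show that none of the terms in (2) can be removed for the whole class. We ask how far below (2) the error of an individual member of the class can be. A predictive dependence measure records the size of the response to an innovation but ignores its sign, so it permits responses that cancel earlier sampling errors. We find the exact limit of this cancellation. Under the smoothness assumptions in the abstract, the answer is as follows.

| Estimator | Fastest rate, $1/2<\beta<9/10$ | Fastest rate, $\beta\ge 9/10$ |
|---|---|---|
| Uniform kernel | $n^{-(3-2\beta)/3}$ | $n^{-2/5}$ |
| Biweight or smoother kernel with bounded support | $n^{-8(1-\beta)/(11-10\beta)}$ | $n^{-2/5}$ |
| Band-limited kernel with time weights | $(n^{-1}\log^2n)^{4(1-\beta)}$ | $n^{-2/5}$ |

Dependence can therefore begin to help at the same exponent at which it can begin to hurt. For $\beta<3/4$ the last rate is faster than $1/n$. These are best-case results, not minimax results: each lower bound applies to every process in the class, and the process attaining them is built from the marginal density.

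Sections 2 and 3 treat ordinary and weighted estimators. Section 4 constructs the extremal process, Section 5 discusses earlier work, and Section 6 contains the proofs.

We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, $\|Z\|=\|Z\|_2$ and $\mathcal P_iZ=\mathbb E(Z|\mathcal F_i)-\mathbb E(Z|\mathcal F_{i-1})$. For functions on $\mathbb R$, $|g|_p$ is the Lebesgue norm and $\langle\cdot,\cdot\rangle$ the inner product. For a power series $h(\zeta)=\sum_{k\ge0}h_k\zeta^k$, put $[h]_1=\sum|h_k|$ and $[h]_2^2=\sum|h_k|^2$. The latter is the mean of $|h|^2$ over the unit circle. Positive constants $c,C,b_0$ may change between occurrences. They may depend on the process and the kernel, but never on $n$, the bandwidth or the weights.

## 2. Kernel density estimation

Let $f_k(\cdot|\mathcal F_t)$ be the conditional density of $X_{t+k}$ given $\mathcal F_t$, and let $f$ be the marginal density. Fix nondegenerate compact intervals $I$ and $J$, with $I$ in the interior of $J$. Our first condition is the basic assumption of [17].

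**Condition 1.** *For some constant $c_0$, $\sup_xf_1(x|\mathcal F_0)\le c_0$ almost surely.*

**Condition 2.** *The density $f$ is bounded and $\inf_Jf>0$.*

A *kernel* is a bounded integrable function $K$ with $\int K=1$. Put $K_b(x)=K(x/b)/b$ and

$$f_n(x)=\frac1n\sum_{t=1}^nK_b(x-X_t),\qquad V_n(b)=\int_I\operatorname{var}f_n(x)\,dx .$$

We say that $K$ has *index* $\nu\in\{1,2,\ldots\}$ if it has bounded support and its $\nu$th distributional derivative is a finite signed measure. The index is *exact* if this measure has an atom. The uniform, Epanechnikov and biweight kernels have exact indices 1, 2 and 3.

### 2.1. Dependence measures

Let $\mathcal F_0^*$ be $\mathcal F_0$ with $\varepsilon_0$ replaced by an independent copy. For $p>1$ and $k\ge0$, define as in [17]

$$\theta_{k,p}(x)=\|f_{k+1}(x|\mathcal F_0)-f_{k+1}(x|\mathcal F_0^*)\|_p,\qquad \theta_p(k)=\sup_x\theta_{k,p}(x),\qquad \bar\theta_p(k)=|\theta_{k,p}|_p .$$

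Jensen's inequality and the triangle inequality give

$$\|\mathcal P_0f_1(x|\mathcal F_k)\|_p\le\theta_{k,p}(x)\le2\|\mathcal P_0f_1(x|\mathcal F_k)\|_p .\tag{3}$$

Throughout, $\max(1/2,1/p)<\beta<1$, which is the long-memory range in [17]. Set

$$\tau=1-\frac1p,\qquad \gamma=\frac{\tau}{1-\beta}>1 .$$

Let $\mathcal D=\mathcal D(f,p,\beta)$ be the class of processes (1) that have marginal density $f$, satisfy Condition 1, and have $\bar\theta_p(k)=O(k^{-\beta})$.

### 2.2. Variance bounds

**Theorem 1.** *Let (1) satisfy Conditions 1 and 2, and put $A_L=\sum_{0\le k<L}\bar\theta_p(k)$. Let $n\ge1$ and $b\le b_0$.*

(i) *For every kernel,*
$$V_n(b)\ge\frac{c}{n^2b}\,\#\{0\le L<n: A_L\le cb^{-\tau}\}.$$

(ii) *If $K$ has exact index $\nu$, then*
$$V_n(b)\ge\frac{c}{n^2b}\sum_{L=0}^{n-1}(1+bA_L^{1/\tau})^{1-2\nu}.$$

For a process in $\mathcal D$ we have $A_L\le CL^{1-\beta}$. The two bounds then become $V_n(b)\ge c\min(n,b^{-\gamma})/(n^2b)$ and $V_n(b)\ge cv_n(b)$, where

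$$v_n(b)=\frac1{n^2b}\sum_{L=0}^{n-1}(1+bL^{1/\gamma})^{1-2\nu}.\tag{4}$$

The exponent $\gamma$ has a simple meaning. An observation contributes a spike whose $\mathcal L^p$ norm is of order $b^{-\tau}$. Its effect on the next $L$ predictive densities has total size at most $A_L$. Cancelling the spike therefore takes at least $cb^{-\gamma}$ steps. The next theorem shows that one stationary process can cancel at this speed on all scales at once.

**Theorem 2.** *Let $f$ satisfy Condition 2 and let $\eta>0$. There is a process in $\mathcal D$ with*

$$\sup_x|f_1(x|\mathcal F_0)-f(x)|\le\eta,\qquad \theta_p(k)+\bar\theta_p(k)\le\eta(k+1)^{-\beta}\quad(k\ge0),\tag{5}$$

*such that, for every $\nu$ and every kernel of index $\nu$, $V_n(b)\le Cv_n(b)$ for all $n\ge1$ and $b\le b_0$.*

For $p=2$, Theorem 3 of [17] applies to this process when $nb\to\infty$ and $nb^\gamma\to0$, provided $f$ is continuous and $K$ is symmetric with bounded support. It gives the usual normal limit of $\sqrt{nb}\{f_n(x)-\mathbb Ef_n(x)\}$. By Theorem 2, $nbV_n(b)\to0$ as soon as $nb^\gamma\to\infty$. So just beyond the range of that central limit theorem, the fluctuations can vanish on its scale.

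### 2.3. Rates of convergence

**Condition 3.** *For an integer $s\ge2$, $f\in\mathcal C^s(J)$ and $f^{(s)}\not\equiv0$ on $I$. Also $\int|u^sK(u)|du<\infty$, $\int u^iK(u)du=0$ for $1\le i<s$, and $\int u^sK(u)du\ne0$.*

Under Conditions 2 and 3, Taylor's formula gives, as $b\to0$,

$$\sup_I|K_b*f-f|=O(b^s),\qquad \int_I(K_b*f-f)^2\asymp b^{2s}.\tag{6}$$

Let $R_n^2=\mathbb E\int_I(f_n-f)^2$. We call $r_n$ the *fastest rate* in $\mathcal D$ if both of the following hold:

- $\liminf R_n/r_n>0$ for every process in $\mathcal D$ and every deterministic sequence $b_n\to0$;
- $R_n=O(r_n)$ for some such process and sequence.

**Corollary 1.** *Assume Conditions 2 and 3. If $\gamma\ge2s+1$, the fastest rate is $n^{-s/(2s+1)}$. If $\gamma<2s+1$, it is*

$$r_n=\begin{cases}n^{-2s/(2s+1+\gamma)},&\text{if $K$ has index }\nu>(\gamma+1)/2,\\[2pt] (n^{-2}\log n)^{s/(2s+1+\gamma)},&\text{if $K$ has exact index }\nu=(\gamma+1)/2,\\[2pt] n^{-s(\gamma+2\nu-1)/\{2\gamma(s+\nu)\}},&\text{if $K$ has exact index }\nu<(\gamma+1)/2 .\end{cases}$$

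**Proof.** By (6), $R_n^2\asymp b^{2s}+V_n(b)$. If $\gamma\ge2s+1$ and $b\le n^{-1/(2s+1)}$, Theorem 1(i) gives $V_n(b)\ge c/(nb)$. Larger bandwidths are handled by the bias, and iid observations attain the rate.

Now let $\gamma<2s+1$. The function $v_n$ decreases in $b$, and comparison with an integral gives

$$v_n(b)\asymp\frac1{n^2b^{1+\gamma}}\int_0^{nb^\gamma}(1+u)^{-(2\nu-1)/\gamma}du .$$

In each case $b=r_n^{1/s}$ satisfies $v_n(b)\asymp b^{2s}$, so Theorem 2 gives the upper bound. The lower bound follows from Theorem 1(i) in the first case and from Theorem 1(ii) in the others. □

For $p=s=2$, the condition $\gamma<5$ means $\beta<9/10$. The smoothness of the kernel then affects the exponent. For example, when $5/6<\beta<9/10$ the fastest rate for the Epanechnikov kernel is $n^{-(7-6\beta)/4}$, which is polynomially slower than that for the biweight kernel.

## 3. Weighted kernel estimation

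The bounds in Theorem 1 come from errors that have not yet been cancelled at time $n$. One may try to avoid them by giving late observations less weight. For deterministic real weights with $\sum_{t=1}^nw_t=1$, let

$$f_{n,w}(x)=\sum_{t=1}^nw_tK_b(x-X_t).$$

No restriction is placed on the signs or sizes of the weights.

**Theorem 3.** *Assume Condition 2. For every process in $\mathcal D$ and every kernel, and for all $n\ge2$, $b\le b_0$ and all weights,*

$$\int_I\operatorname{var}f_{n,w}(x)\,dx\ge\frac c{nb}\exp\big(-C\sqrt{nb^\gamma}\big).\tag{7}$$

Call a kernel *band-limited* if its Fourier transform is smooth and has compact support. Such kernels exist for every order $s$.

**Theorem 4.** *Assume Conditions 2 and 3, with $K$ band-limited and $\gamma<2s+1$. The process in Theorem 2 can be chosen so that, for suitable nonnegative weights and bandwidths,*

$$\sup_{x\in I}|f_{n,w}(x)-f(x)|=O\{(n^{-1}\log^2n)^{s/\gamma}\}$$

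*both in $\mathcal L^2$ and almost surely.*

Define the fastest weighted rate as in Section 2.3, now allowing the weights to be chosen along with the bandwidths.

**Corollary 2.** *Assume Conditions 2 and 3. If $\gamma\ge2s+1$, the fastest weighted rate in $\mathcal D$ is $n^{-s/(2s+1)}$. If $\gamma<2s+1$ and $K$ is band-limited, it is $(n^{-1}\log^2n)^{s/\gamma}$. The corresponding lower bound holds for every kernel satisfying Condition 3.*

**Proof.** The first assertion follows from (7) as in Corollary 1. Let $\gamma<2s+1$. If $nb^\gamma\ge a^2\log^2n$, where $a>0$ is fixed, the bias gives the lower bound. Otherwise (7) is at least $n^{-1+1/\gamma-Ca-o(1)}$. Since $1-1/\gamma<2s/\gamma$, this exceeds the square of the claimed rate when $a$ is small. Theorem 4 gives the upper bound. □

## 4. A self-correcting process

The process records past sampling errors in a wavelet basis and offsets them through its conditional density. Linear feedback makes the predictive dependence computable, but by itself it may make the density negative. Truncating the feedback would destroy linearity. We instead keep the feedback linear and limit its *input*: each new error is divided among a sequence of bounded accounts, and what one account cannot accept passes to a slower one.

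In this section and in Section 6.3, constants do not depend on the small parameter $\delta\le1/2$.

### 4.1. The basis

After an affine change of variable, assume that $I\subset(0,1)$ and that $[0,1]$ lies in the interior of $J$. Choose a compact interval $I'\subset(0,1)$ containing $I$ in its interior. Choose a smooth function $v$, supported in the interior of $J$, with $v=1$ on $I'$ and $\sum_{k\in\mathbb Z}v^2(x+k)=1$. Let $\rho$ be a smooth probability density supported in $J\setminus\operatorname{supp}v$.

Let $e_m$, $m\in\mathcal M_j$, $j\ge0$, be the real 1-periodic Meyer wavelets [13, Chapter 3]. They form an orthonormal basis of $L^2[0,1]$. Level 0 consists of the constant function. Level $j\ge1$ consists of $2^{j-1}$ trigonometric polynomials with frequencies $2^j/6\le|k|\le2^j$. Multiplication by $v$ is an isometry from periodic $L^2$ functions into $L^2(\mathbb R)$, so the functions $\psi_m=ve_m$ are orthonormal. The rapid decay of the Meyer wavelet gives

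$$\sum_{m\in\mathcal M_j}|\psi_m(x)|\le C2^{j/2},\qquad \sum_{m\in\mathcal M_j}|\psi_m'(x)|\le C2^{3j/2},\qquad |\psi_m|_p\le C2^{j(1/2-1/p)} .\tag{8}$$

If $g$ is a linear combination of the $\psi_m$ at level $j$, then

$$\Big|\int_{-\infty}^{\,\cdot}\Big(g-\rho\int g\Big)\Big|_2\le C2^{-j}|g|_2 .\tag{9}$$

Indeed, for $j\ge1$ we have $g=vU'$, where $U$ is periodic with $L^2[0,1]$ norm at most $C2^{-j}|g|_2$. Integrate by parts and note that the primitive in (9) vanishes outside $J$. The case $j=0$ is immediate.

### 4.2. The filters

For $0<\lambda\le1/2$ and an integer $q\ge1$, define

$$T_\lambda(\zeta)=\frac{\lambda\zeta}{1-(1-\lambda)\zeta},\qquad E_\lambda=1-T_\lambda,\qquad H=E_\lambda^2E_{\lambda/q}^{\,q},\qquad \Pi=\frac{1-H}{T_\lambda}.$$

Power series act on sequences by taking $\zeta$ to be the backward shift.

**Lemma 1.** *With absolute constants $C$:*

(i) *$[\Pi]_1\le2^{q+2}$;*

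(ii) *if $|\zeta|=1$ and $d=|1-\zeta|$, then $|H(\zeta)|\le Cd^2/(\lambda^2+d^2)$ and $|H(\zeta)|\le2(qd/\lambda)^q$;*

(iii) *the coefficients of $H$ satisfy $H_0=1$ and $|H_k|\le C\min(\lambda,1/k)$ for $k\ge1$.*

It is essential that (iii) is uniform in $q$. This lets the order of cancellation grow without increasing the dependence measure.

### 4.3. The recursion

Let $\alpha=(\gamma-1)/8$. For $j\ge0$ and $r\ge1$ put

$$a_{j,r}=\delta^r2^{-2\alpha j},\qquad \kappa_{j,r}=2^{-j/2}a_{j,r}^3,\qquad \lambda_{j,r}=2^{-j}a_{j,r}^4=\delta^{4r}2^{-\gamma j},\qquad q_j=2s+2+\lfloor\alpha j\rfloor .$$

For Theorem 2 any $s\ge2$ may be used. Let $H_{j,r}$ and $\Pi_{j,r}$ be the filters with parameters $\lambda_{j,r}$ and $q_j$. By Lemma 1(i),

$$\sum_{j,r}a_{j,r}[\Pi_{j,r}]_1\le C\delta.\tag{10}$$

Below, $j$ always denotes the level of $m$. The state consists of accounts $z_{m,r}(t)$. The share of the next error assigned to an account is $\chi_{m,r}$, where

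$$\omega_{m,r}=\prod_{1\le i<r}\min(1,|z_{m,i}|),\qquad \chi_{m,r}=\omega_{m,r}-\omega_{m,r+1}=\omega_{m,r}(1-|z_{m,r}|)_+ .$$

Define

$$W_t=\sum_{j,r}2^{-j/2}a_{j,r}\sum_{m\in\mathcal M_j}(\Pi_{j,r}z_{m,r})(t)\,\psi_m,\qquad g_t=f-W_t+\rho\int W_t ,\tag{11}$$

and let $F_t$ be the distribution function of $g_t$. With $\varepsilon_t$ iid uniform on $(0,1)$, the recursion is

$$\begin{aligned}X_t&=F_{t-1}^{-1}(\varepsilon_t),& \xi_m(t)&=\psi_m(X_t)-\langle\psi_m,g_{t-1}\rangle,\\ D_{m,r}(t)&=\chi_{m,r}(t-1)\xi_m(t),\qquad& z_{m,r}(t)&=(1-\lambda_{j,r})z_{m,r}(t-1)+\kappa_{j,r}D_{m,r}(t).\end{aligned}\tag{12}$$

For small $\delta$ this is well defined as long as all past accounts lie in $[-2,2]$. Indeed, (8) and (10) give $|g_t-f|\le C\delta\mathbf 1_J$, so $g_t$ is a bounded density and is bounded below on $J$. The range $[-2,2]$ is preserved, because $|\kappa_{j,r}\xi_m|\le C\delta^3\le1$ and $\chi_{m,r}=0$ when $|z_{m,r}|\ge1$.

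**Proposition 1.** *For small $\delta$, (11)–(12) have a stationary solution that is a function of $\mathcal F_t$, with $|z_{m,r}|\le2$. It has $f_1(\cdot|\mathcal F_t)=g_t$ and marginal density $f$, and it satisfies (5). The $D_{m,r}(t)$ are stationary martingale differences, and*

$$\psi_m(X_t)-\langle\psi_m,f\rangle=\sum_{r\ge1}(H_{j,r}D_{m,r})(t),\qquad \|D_{m,r}(0)\|\le c_r2^{-2\alpha j(r-1)},\tag{13}$$

*where $c_r=C^r\delta^{r(r-1)/2}$.*

Note that $\sum_rc_rB^r<\infty$ for every $B>0$.

## 5. A comparison with earlier results

For long-memory linear processes, Hall and Hart [10] showed under regularity conditions that the mean integrated squared error behaves like its iid value plus a multiple of the variance of the sample mean. The limit theorems in [4,18], the analysis in [3] and the bounds in [17] likewise describe when memory leaves the iid behaviour intact or makes it worse. Rates faster than the iid rate are known for continuous-time observations [2] and for estimators that exploit a linear model [15]. Those results change the sampling scheme or use a different kind of estimator. We know of no earlier determination of the smallest kernel estimation error compatible with a given decay of predictive dependence.

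The closest constructions come from online thinning. Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [7] use feedback on Haar coefficients to produce points in $[0,1]$ with nearly uniform conditional densities and unnormalized discrepancy $O(\log^3n)$. Ezeunala, Jha and Jiang [9] obtain $O(\log^2n)$ using linear feedback, a device also found in the self-balancing walk of [1]. Lei [12] finds sharp orders for a two-sample version. After a quantile transform, Koksma's inequality turns the bounds of [7,9] into the rate $n^{-2/3}$, up to logarithms, for second-order kernels of bounded variation.

Those rules depend on the horizon or on the current time, and their memory is unconstrained. Their exponent $2/3$ is the limit of ours in Corollary 1 as $\beta\downarrow1/2$ with $p=s=2$. The weighted exponent in Corollary 2 exceeds it for every $\beta<5/6$. We take the idea of wavelet feedback from [7,9]. The sequence of accounts in (12) is what gives stationarity, the causal form (1) and the exact dependence bound.

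High-order filters such as $E_{\lambda/q}^q$ come from noise shaping in quantization [5], where optimizing the order is known to give root-exponential accuracy [11]. The proof of Theorem 3 uses the logarithmic integral of classical prediction theory and a root-by-root estimate like that of Rivlin [14]. Existence in Proposition 1 is proved by backward iteration as in [6], although no uniform contraction rate is available here.

Our lower bounds concern a fixed kernel with deterministic bandwidths and weights. We do not claim that the extremal process satisfies the additional condition on derivatives of $f_1$ used in Theorem 2 of [17].

## 6. Proofs

The first lemma reduces both lower bounds to statements about a scalar sequence.

**Lemma 2.** *Assume Conditions 1 and 2, and let $b\le b_0$. Let $N=1/b$ and $\Lambda=N$. Alternatively, if $K$ has exact index $\nu$, let $N\ge1/b$ be arbitrary and $\Lambda=N(bN)^{-2\nu}$. There are real numbers $h_k$, depending on $b$ and $N$, with*

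$$h_k=0\ \ (k<0),\qquad h_0=1,\qquad |h_k|\le CN^{-\tau}\bar\theta_p(k-1)\ \ (k\ge1),$$

*such that, for all weights and all $i\in\mathbb Z$,*

$$\int_I\|\mathcal P_if_{n,w}(x)\|^2dx\ge c\Lambda\Big(\sum_{t=1}^nw_th_{t-i}\Big)^2.\tag{14}$$

*The constants do not depend on $N$.*

**Proof.** We first find a function $\varphi$, supported in $[-Cb,Cb]$, such that $G(y)=\int\varphi(x)K_b(x-y)dx$ satisfies

$$G(0)=1,\qquad |G|_1\le C/N,\qquad |G|_{1/\tau}\le CN^{-\tau},\qquad |\varphi|_2^2\le C/\Lambda.\tag{15}$$

In the first case take $\varphi(x)=\varphi_0(x/b)$, where $\varphi_0$ is smooth and compactly supported with $\int\varphi_0K=1$.

In the second case let $u_0$ be an atom of $\mu=K^{(\nu)}$. Choose $a>0$ such that $|\mu|\{u:0<|u-u_0|\le a\}\le|\mu\{u_0\}|/2$. Choose a smooth $\varphi_0$, supported in $[-a,a]$, with $0\le\varphi_0\le1=\varphi_0(0)$. For $\varphi(x)=(-bN)^\nu\varphi_0^{(\nu)}(N(x-bu_0))$, integration by parts gives

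$$G(y)=\int\varphi_0\big(Ny+bN(u-u_0)\big)\,\mu(du).$$

Since $bN\ge1$, we have $|G(0)|\ge|\mu\{u_0\}|/2$, and we divide $\varphi$ by $G(0)$. In both cases Minkowski's inequality gives (15).

Fix a nondegenerate compact interval $I_0$ in the interior of $I$, and let $\pi_0=\mathbb P(X_0\in I_0)>0$. For small $b$, the function $Z_i(x)=\mathbf 1\{X_i\in I_0\}\varphi(x-X_i)$ is supported in $I$. Put

$$\tilde h_k=\mathbb E\int Z_0(x)\,\mathcal P_0K_b(x-X_k)\,dx .$$

This vanishes for $k<0$. By Condition 1 and (15), for small $b$,

$$\tilde h_0=\mathbb E\,\mathbf 1\{X_0\in I_0\}\Big[1-\int G(y-X_0)f_1(y|\mathcal F_{-1})dy\Big]\ge\pi_0/2 .$$

For $k\ge1$, Hölder's inequality and (3) give

$$|\tilde h_k|=\Big|\mathbb E\,\mathbf 1\{X_0\in I_0\}\int G(y-X_0)\,\mathcal P_0f_1(y|\mathcal F_{k-1})dy\Big|\le CN^{-\tau}\bar\theta_p(k-1).$$

By stationarity, $\mathbb E\int Z_i\,\mathcal P_if_{n,w}=\sum_tw_t\tilde h_{t-i}$. Take $h_k=\tilde h_k/\tilde h_0$ and apply the Cauchy–Schwarz inequality. □

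**Proof of Lemma 1.** Put $\mu=\lambda/q$. We have $[T_\lambda]_1=1$ and $[E_\lambda]_1=2$, and the same holds for $\mu$. Also $T_\mu/T_\lambda=q^{-1}+(1-q^{-1})T_\mu$. Part (i) follows from

$$\Pi=1+E_\lambda+E_\lambda^2\,\frac{T_\mu}{T_\lambda}\sum_{i=0}^{q-1}E_\mu^i .$$

On the unit circle,

$$|E_\lambda|^2=\frac{d^2}{\lambda^2+(1-\lambda)d^2},\qquad |E_\lambda'|=\frac{\lambda}{\lambda^2+(1-\lambda)d^2}.$$

Hence $|E_\mu|\le d/\mu$, and $|E_\mu|^i\le(1-\mu)^{-q/2}\le\sqrt2$ for $0\le i\le q$. This proves (ii).

The same formulas give $|(E_\mu^q)'|\le C\lambda/d^2$, and so $|H'|\le C\lambda/(\lambda^2+d^2)$. The integral of this bound over the circle is at most $C$, so $k|H_k|\le C$.

Finally let $u=\zeta/(1-\zeta)$. The absolute values of the coefficients of $E_\lambda$ are dominated by the coefficients of $1+\lambda u$. Those of $H$ are therefore dominated by those of $e^{3\lambda u}$, and hence by those of $(1-3\lambda u)^{-1}$. Thus $|H_k|\le3\lambda(1+3\lambda)^{k-1}\le C\lambda$ for $1\le k\le1/\lambda$. This completes (iii). □

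### 6.1. Proof of Theorem 1

By orthogonality, $V_n(b)\ge\sum_{L=0}^{n-1}\int_I\|\mathcal P_{n-L}f_n(x)\|^2dx$. For $w_t=1/n$ and $i=n-L$, the sum in (14) equals

$$n^{-1}\sum_{k=0}^Lh_k\ge n^{-1}(1-CN^{-\tau}A_L).$$

For (i), take $N=1/b$ and keep those $L$ for which $Cb^\tau A_L\le1/2$.

For (ii), apply Lemma 2 separately for each $L$, with $N=\max\{1/b,(2CA_L)^{1/\tau}\}$. The corresponding term is at least $cn^{-2}b^{-1}(bN)^{1-2\nu}$. Summing over $L$ proves (ii). □

### 6.2. Proof of Theorem 3

Use Lemma 2 with $N=1/b$. Put $h(\zeta)=\sum h_k\zeta^k$ and

$$w(\zeta)=\sum_{t=1}^nw_t\zeta^{n-t}.\tag{16}$$

Summing (14) over $i$ shows that the left side of (7) is at least $cb^{-1}[wh]_2^2$.

Let $\lambda=\max(C_1b^\gamma,1/n)$. Since $\tau=\gamma(1-\beta)$, we may choose $C_1$ so large that

$$|h_k|\le\frac{\lambda^{1-\beta}k^{-\beta}}{2\Gamma(1-\beta)},\qquad k\ge1.\tag{17}$$

For small $b_0$ we have $\lambda\le1/2$. Because $\sum_{k\ge1}k^{-\beta}e^{-\lambda k}\le\Gamma(1-\beta)\lambda^{\beta-1}$, it follows that $|h(1-\lambda)|\ge1/2$. Since $\beta>1/2$, $h$ belongs to the Hardy space $H^2$.

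Let $Q_y$ be the Poisson measure on the unit circle for the point $1-y$. Its density with respect to normalized arc length is

$$\frac{y(2-y)}{y^2+(1-y)|1-\zeta|^2}\le\frac2y .$$

This formula also shows that $Q_y\le(4\lambda/y)Q_\lambda$ for $0<y\le\lambda$.

Split $h$ at $k=1/\lambda$. By (17), the first part is bounded by $C$ on the circle, and the second has squared $[\,\cdot\,]_2$ norm at most $C\lambda$. Thus $\int|h|^2dQ_\lambda\le C$, and so $\int\log^+|h|\,dQ_\lambda\le C$. The Poisson–Jensen inequality for $H^2$ functions [8, Chapter 2] gives $\int\log|h|\,dQ_\lambda\ge\log|h(1-\lambda)|\ge-\log2$. Therefore $\int\log^-|h|\,dQ_\lambda\le C$, and

$$\int\log|h|\,dQ_y\ge-C\lambda/y,\qquad 0<y\le\lambda.\tag{18}$$

Next, with $r=1-y$, every $a\in\mathbb C$ satisfies

$$\int\log|\zeta-a|\,dQ_y\ge\log|1-a|+\tfrac12\log r .$$

For $|a|\ge1$, the integral equals $\log|r-a|$, and $|r-a|^2-r|1-a|^2=(1-r)(|a|^2-r)\ge0$. For $0<|a|<1$, use the identity $|\zeta-a|=|a||\zeta-1/\bar a|$ on the circle. The case $a=0$ is trivial. Since $w$ has degree less than $n$ and $w(1)=1$, summing over its roots gives

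$$\int\log|w|\,dQ_y\ge\tfrac n2\log(1-y)\ge-ny.\tag{19}$$

By Jensen's inequality, (18) and (19),

$$\frac2y[wh]_2^2\ge\int|wh|^2dQ_y\ge\exp(-2ny-C\lambda/y).$$

Take $y=\sqrt{\lambda/n}\in[1/n,\lambda]$. Then $[wh]_2^2\ge(2n)^{-1}\exp(-C\sqrt{n\lambda})$, which proves (7). □

### 6.3. Proof of Proposition 1

*Existence.* Let $z^N$ solve (11)–(12) for $t>-N$, with all accounts equal to zero for $t\le-N$. Use the same innovations for every $N$. Write $\Delta$ for the difference between the solutions indexed by $N$ and $N'$, and define

$$u_{j,r}=\limsup_{N,N'\to\infty}\Big(2^{-j}\sum_{m\in\mathcal M_j}\|\Delta z_{m,r}(t)\|^2\Big)^{1/2},\qquad u^*=\sup_{j,r}2^{-j}u_{j,r}\le4 .$$

By shift invariance these numbers do not depend on $t$. We show that $u^*=0$.

Let $F,\tilde F$ be the two distribution functions at time $t-1$, and $X,\tilde X$ the resulting observations. The functions $F$ and $\tilde F$ agree outside $J$, and their densities are bounded below on $J$. So, almost surely, either $X=\tilde X$, or both lie in $J$ and

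$$c|X-\tilde X|\le|F(X)-F(\tilde X)|=|\tilde F(\tilde X)-F(\tilde X)|.$$

As $\tilde X$ has a bounded conditional density, $\|\Delta X_t\|^2\le C\,\mathbb E|F-\tilde F|_2^2$. Now (9), (11) and Minkowski's inequality give

$$\limsup\|\Delta X_t\|\le C\sum_{j,r}2^{-j}a_{j,r}[\Pi_{j,r}]_1u_{j,r}\le Cu^*.\tag{20}$$

The upper limit may be taken inside the sums, including the sum over filter lags, by (10) and the boundedness of the accounts.

Each $\chi_{m,r}$ is a product of 1-Lipschitz factors with values in $[0,1]$, so $|\Delta\chi_{m,r}|\le\sum_{i\le r}|\Delta z_{m,i}|$. Also $\mathbb E\{\xi_m^2(t)|\mathcal F_{t-1}\}\le C$, and $\Delta\xi_m(t)$ is the conditionally centred version of $\Delta\psi_m(X_t)$. Hence

$$\|\Delta D_{m,r}(t)\|\le C\sum_{i\le r}\|\Delta z_{m,i}(t-1)\|+\|\Delta\psi_m(X_t)\| .$$

By (8), $2^{-j}\sum_{m\in\mathcal M_j}\|\Delta\psi_m(X_t)\|^2\le C4^j\|\Delta X_t\|^2$. Since $\Delta D_{m,r}(t)$ is a martingale difference,

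$$\|\Delta z_{m,r}(t)\|^2=(1-\lambda_{j,r})^2\|\Delta z_{m,r}(t-1)\|^2+\kappa_{j,r}^2\|\Delta D_{m,r}(t)\|^2 .$$

Sum over $m\in\mathcal M_j$, take upper limits, and use $\kappa_{j,r}^2/\lambda_{j,r}=a_{j,r}^2$ and (20). We obtain

$$u_{j,r}\le Ca_{j,r}\Big(\sum_{i\le r}u_{j,i}+2^ju^*\Big)\le C(r+1)\delta^r2^ju^* .$$

Thus $u^*\le C\delta u^*$, and $u^*=0$ for small $\delta$.

Each $z^N_{m,r}(t)$ therefore converges in $\mathcal L^2$ to a function of $\mathcal F_t$, and this function does not depend on $t$. By (8) and (10), the densities $g_t^N$ converge uniformly in probability. The observations then converge in probability too, and (11)–(12) pass to the limit. In particular, $f_1(\cdot|\mathcal F_t)=g_t$.

*The representation (13).* Iterating (12) gives

$$z_{m,r}(t)=\kappa_{j,r}\sum_{i\ge0}(1-\lambda_{j,r})^iD_{m,r}(t-i).\tag{21}$$

So $\mathbb EW_t=0$, and the marginal density is $\mathbb Eg_t=f$. Moreover, by stationarity,

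$$\|\omega_{m,r+1}\|\le\|z_{m,r}\|\le a_{j,r}\|D_{m,r}\|,\qquad \|D_{m,r}\|\le C\|\omega_{m,r}\| .$$

Starting from $\omega_{m,1}=1$, this proves the bound in (13). It also shows that $\omega_{m,r}\downarrow0$ almost surely, so that $\sum_rD_{m,r}=\xi_m$.

Since $2^{-j/2}a_{j,r}=\lambda_{j,r}/\kappa_{j,r}$, (11) and (21) yield

$$\langle W_{t-1},\psi_m\rangle=\sum_r(\Pi_{j,r}T_{\lambda_{j,r}}D_{m,r})(t)=\sum_r\big((1-H_{j,r})D_{m,r}\big)(t).\tag{22}$$

As $\langle\rho,\psi_m\rangle=0$, we have $\psi_m(X_t)-\langle\psi_m,f\rangle=\xi_m(t)-\langle W_{t-1},\psi_m\rangle$. The identity in (13) follows.

*The dependence measures.* By (22), for $k\ge0$,

$$\mathcal P_0\langle W_k,\psi_m\rangle=-\sum_r(H_{j,r})_{k+1}D_{m,r}(0).$$

Here $\|D_{m,r}(0)\|_p\le2\|\psi_m(X_0)\|_p\le C2^{j(1/2-1/p)}$. Using (3), (8) and Lemma 1(iii),

$$\theta_{k,p}(x)\le C\mathbf 1_J(x)\sum_{j,r}2^{j\tau}\min\Big(\lambda_{j,r},\frac1{k+1}\Big).$$

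Now $2^{j\tau}=(\delta^{4r}/\lambda_{j,r})^{1-\beta}$. For fixed $r$, split the sum over $j$ at $\lambda_{j,r}=1/(k+1)$. Both parts are geometric series, and their total is at most $C\delta^{4r(1-\beta)}(k+1)^{-\beta}$. Hence

$$\theta_{k,p}(x)\le C\delta^{4(1-\beta)}(k+1)^{-\beta}\mathbf 1_J(x).$$

Together with $|g_t-f|\le C\delta$, this gives (5) for small $\delta$. □

### 6.4. Proof of Theorem 2

Fix $\delta$ as in Proposition 1. For any weights put $S_m=\sum_tw_t\{\psi_m(X_t)-\langle\psi_m,f\rangle\}$. By (13) and the orthogonality of martingale differences, with $w(\zeta)$ as in (16),

$$\|S_m\|\le\sum_rc_r2^{-2\alpha j(r-1)}[wH_{j,r}]_2 .\tag{23}$$

For $w_t=1/n$ we have $[w]_2^2=1/n$ and $|w(\zeta)|\le2/(n|1-\zeta|)$. Lemma 1(ii) then gives $[wH_{j,r}]_2^2\le Cn^{-2}\min(n,1/\lambda_{j,r})$. Since $\sum_rc_r\delta^{-2r}<\infty$,

$$\|S_m\|^2\le Cn^{-2}\min(n,2^{\gamma j}).$$

For $x\in I$ and small $b$, the function $K_b(x-\cdot)$ is supported in $I'$. It therefore equals $v$ times its periodization, so

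$$K_b(x-\cdot)=\sum_m(K_b*e_m)(x)\,\psi_m\quad\text{in }L^2(\mathbb R).$$

As $f$ is bounded, $f_n(x)-\mathbb Ef_n(x)=\sum_mS_m(K_b*e_m)(x)$ in $\mathcal L^2$.

A kernel of index $\nu$ has $|\hat K(u)|\le C(1+|u|)^{-\nu}$, and each frequency occurs in at most three levels. Parseval's identity on $[0,1]$ and Fatou's lemma give

$$\begin{aligned}V_n(b)&\le\frac C{n^2}\sum_j2^j(1+b2^j)^{-2\nu}\min(n,2^{\gamma j})\\&\le\frac C{n^2}\sum_{L=0}^{n-1}\ \sum_{j:\,2^j>L^{1/\gamma}}2^j(1+b2^j)^{-2\nu}\le Cv_n(b).\qquad\square\end{aligned}$$

### 6.5. Proof of Theorem 4

Let $b=C_2(n^{-1}\log^2n)^{1/\gamma}$, where $C_2$ is chosen below, and let $n$ be large. Since $K$ is band-limited, there is an integer $j^*$ with $2^{j^*}\asymp1/b$ such that $K_b*e_m=0$ at all levels above $j^*$.

Recall that $q_0=2s+2$. Put $M=q_0+\lceil\alpha\log_2n\rceil$ and $\ell=\lfloor n/M\rfloor$. Then $q_j\le M$ for $j\le j^*$. Let $(w_t)$ be the distribution of $1+U_1+\cdots+U_M$, where the $U_i$ are independent and uniform on $\{0,\ldots,\ell-1\}$. On the unit circle, with $d=|1-\zeta|$,

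$$|w(\zeta)|\le\min\{1,2/(\ell d)\}^M.$$

Lemma 1(ii) and $\gamma>1$ therefore give, for $j\le j^*$,

$$[wH_{j,r}]_2\le C\min\Big(1,\frac{4M^2}{n\lambda_{j,r}}\Big)^{q_j}\le C\min\big(1,\ \vartheta\delta^{-4r}2^{-(j^*-j)}\big)^{q_j},\qquad \vartheta=\frac{4M^22^{\gamma j^*}}n .\tag{24}$$

Fix an integer $r_0$ with $2\alpha r_0\ge q_0$. Since $\vartheta\le CC_2^{-\gamma}$, we can choose $C_2$ so that $\vartheta\delta^{-4r_0}\le2^{-q_0/\alpha}$.

If $r\le r_0$, then $q_j\ge\max(q_0,\alpha j)$ shows that (24) is at most

$$C2^{-q_0j}2^{-q_0(j^*-j)}=C2^{-q_0j^*}.$$

If $r>r_0$, replace the exponent $q_j$ in (24) by $q_0$ and use $2^{-2\alpha j(r-1)}\le2^{-q_0j}$. The $r$th term of (23) is then at most $Cc_r\delta^{-4rq_0}2^{-q_0j^*}$, which is summable in $r$. Consequently

$$\|S_m\|\le Cb^{2s+2}\qquad\text{for all }m\in\mathcal M_j,\ j\le j^*.\tag{25}$$

For $x\in I$, consider

$$v(y)\sum_{k\in\mathbb Z}K_b(x-y-k)=\sum_{j\le j^*}\sum_{m\in\mathcal M_j}(K_b*e_m)(x)\,\psi_m(y).$$

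The kernel decreases faster than any power, $v=1$ on $I'$, and $v=0$ on $I'+k$ for $k\ne0$. Hence this function differs from $K_b(x-y)$ by $O(b^s)$, uniformly in $x\in I$ and $y\in\mathbb R$. The weights form a probability vector and $|K_b*e_m|\le C2^{j/2}$. With (6), it follows that

$$\sup_I|f_{n,w}-f|\le Cb^s+CY_n,\qquad Y_n=\sum_{j\le j^*}2^{j/2}\sum_{m\in\mathcal M_j}|S_m| .$$

By (25), $\|Y_n\|\le Cb^{2s+1/2}$, which proves the $\mathcal L^2$ bound. Also $\mathbb P(Y_n>b^s)\le Cb^{2s+1}$. This is summable in $n$ because $\gamma<2s+1$, and the Borel–Cantelli lemma completes the proof. □
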